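\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\def\1{{\mathbf 1}}
\def\pa{\partial}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Pc{{\mathcal P}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title{A short proof of the PDE regret bounds under partial monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the verification theorem of Bayraktar, Ekren and Zhang, which turns smooth super- and subsolutions of a parabolic PDE into regret bounds for a forecaster with partial feedback. The tower property removes the partial observation. The upper bound then follows by differentiating one function, once, along a parabola. It needs no Taylor expansion and only one of the three derivative bounds assumed originally.
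\end{abstract}

\maketitle

\section{Introduction}

In this paper, we revisit a prediction game introduced by Bayraktar, Ekren and Zhang \cite{BEZ}. In each of $T$ rounds, a forecaster picks one of $K\geq 2$ actions and an adversary draws the set of actions that are rewarded. The forecaster is then told whether his own action was rewarded and which distribution the adversary used, but the set itself stays hidden. The main result of \cite{BEZ} is a \emph{verification theorem}, stated there as Propositions 4.1 and 5.1 (we use the numbering of the arXiv version). It says that the gradient of a smooth supersolution $\phi$, averaged over the current belief, is a strategy whose regret from the origin is at most $\sqrt T\phi(0,0)+o(\sqrt T)$, and that a smooth subsolution gives the corresponding lower bound.

With full information, gradients of potentials are a classical source of algorithms \cite{CBL}. Drenska and Kohn \cite{DK} identified the limiting PDE, and Rokhlin \cite{Rok} proposed its supersolutions as potentials. Kobzar, Kohn and Wang \cite{KKW} proved upper and lower bounds for general time-dependent potentials by Taylor expansion, using bounds on $\pa^2_{tt}\phi$ and $\pa^3_{xxx}\phi$ and a separate estimate for the last round. The proof in \cite{BEZ} carries this method to the space of beliefs. It expands the potential along the Bayesian update and controls three remainders through bounds on $\pa^2_{tt}\phi$, $\pa^2_{tx}\phi$ and $\pa^3_{xxx}\phi$. Comparison principles on the Wasserstein space were obtained later in \cite{BEZ2,BEHZ}, and \cite{BEHZ} uses one to bound the limiting regret from above.

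Our contribution is a shorter proof, based on two observations. First, the forecaster's expected gain is linear in his mixed action. He therefore loses nothing if he replaces a full information rule by its conditional expectation, and the dynamics of the belief can be ignored. Second, let $\psi$ be a potential, written here in one space variable, and consider
\[
g(r)=(\psi+r\,\pa_x\psi)(t+1-r^2,\;x+1-r),\qquad 0\le r\le 1.
\]
The quantity to be bounded in one round is $g(0)-g(1)=\psi(t+1,x+1)-\psi(t,x)-\pa_x\psi(t,x)$, and
\[
-g'(r)=2r\Big(\pa_t\psi+\frac12\pa^2_{xx}\psi\Big)+2r^2\,\pa^2_{tx}\psi .
\]
The differential inequality thus applies at every point of the path, and no derivative has to be compared with its value at another point. Only $\pa^2_{tx}\psi$ is left, and the factor $r^2$ absorbs its singularity in the last round. We obtain the upper bound of \cite{BEZ} for the same strategy, with no assumption on $\pa^2_{tt}\phi$ or $\pa^3_{xxx}\phi$, and with an explicit logarithmic error for every $T$. The lower bound reduces to a statement about sums of independent vectors. There we keep the usual Taylor estimate, as in \cite{KKW,BEZ}.

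Projecting onto the observations is a standard device of filtering theory. The closest relative of the second observation that we know is \cite[Lemma 4.2]{ZYCP}, where a one-step inequality for a particular potential is checked along the forward parabola $c\mapsto(t+c^2,x+c)$. Our parabola has its vertex at the end of the step, and the gradient moves with it. Another way around Taylor's formula, for two experts and strategies given by finite differences, is the discrete It\^o formula used in \cite{HLPR}.

Section 2 describes the game and proves the projection lemma. As a by-product, which the regret bounds do not need, we identify the value of the game and recover the dynamic programming principle \cite[Theorem 2.1]{BEZ}. Sections 3 and 4 prove the upper and the lower bound.

\subsection{Notations}
Let $[K]=\{1,\dots,K\}$. A set $j\subset[K]$ is identified with its indicator vector $e_j\in\{0,1\}^K$, and $e:=e_{[K]}$. We put
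\[
f(x):=\max_i x^i,\qquad \pa_j:=e_j\cdot D_x,\qquad L_j:=\pa_t+\tfrac12\pa_j^2 .
\]
The probability measures on a set $E$ form $\Pc(E)$, and $\Pc([K])$ is viewed as the simplex in $\R^K$. The mean of $a\in\Pc(\{0,1\}^K)$ is $\bar a:=\sum_j a(j)e_j$. If $X$ has law $m\in\Pc(\R^K)$, then $u([m]):=\E u(X)$, and $m_{\sharp z}$ and $\widetilde m$ are the laws of $X+z$ and $X/\sqrt T$. We only consider laws $m$ for which $f$ is integrable, so that the regret is finite.

\section{Formulation of the game}

The initial state $X_0\in\R^K$ is hidden and has a known law $m_0$. In round $n=0,\dots,T-1$, the forecaster chooses $b_n\in\Pc([K])$ and the adversary chooses $a_n\in\Pc(\{0,1\}^K)$. Given the whole past, the pair $(I_n,J_n)$ is drawn from $b_n\otimes a_n$, and
\[
X_{n+1}=X_n+e_{J_n}-\1_{I_n\in J_n}\,e .
\]
The signal is $Y_n=I_n$ if $I_n\in J_n$, and $Y_n=-I_n$ otherwise. Strategies $\alpha,\beta$ are sequences of Borel functions of the common history:
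\[
a_n=\alpha_n(h_n),\qquad b_n=\beta_n(h_n),\qquad h_n:=(m_0,a_0,Y_0,\dots,a_{n-1},Y_{n-1}).
\]
The \emph{belief} $m_n$ is the conditional law of $X_n$ given $h_n$. The \emph{regret} is $\gamma_T(m_0,\alpha,\beta):=\E f(X_T)$.

Let $S_n:=X_0+\sum_{k<n}e_{J_k}$, which differs from $X_n$ by a multiple of $e$. Since $f(x+\lambda e)=f(x)+\lambda$ and $\P(I_n\in J_n)=\E[b_n\cdot\bar a_n]$, we have
\begin{equation}\label{eq:regret}
\gamma_T(m_0,\alpha,\beta)=\E\Big[f(S_T)-\sum_{n<T}b_n\cdot\bar a_n\Big].
\end{equation}
The next lemma lets the forecaster act as if he could see the hidden variables.

\begin{lemma}\label{lem:proj}
For $n<T$, let $p_n\in\Pc([K])$ be a Borel function of $(X_0,J_0,\dots,J_{n-1})$. Then $\beta_n:=\E[p_n\,|\,h_n]$ defines a strategy that does not depend on $\alpha$, and for every $\alpha$,
\[
\gamma_T(m_0,\alpha,\beta)=\E\Big[f(S_T)-\sum_{n<T}p_n\cdot e_{J_n}\Big].
\]
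\end{lemma}

\begin{proof}
Write $j\sim i$ if $i\in j$, and $j\sim -i$ if $i\notin j$. Under any pair of strategies, $a_k$ and $b_k$ are functions of the earlier signals, and
\[
\P\big(X_0\in dx,\ (J_k,Y_k)=(j_k,y_k)\text{ for }k<n\big)=m_0(dx)\prod_{k<n}b_k(|y_k|)\,a_k(j_k)\,\1_{j_k\sim y_k}.
\]
So, given $h_n$, the variables $X_0,J_0,\dots,J_{n-1}$ are independent, $X_0$ has law $m_0$, and $J_k$ has law $a_k$ conditioned on $\{j:j\sim Y_k\}$. (If this set is $a_k$-null, the history has probability zero and we use any fixed law.) Hence $\beta_n$ is a Borel function of $h_n$ alone. Finally, $\bar a_n$ is both a function of $h_n$ and the mean of $e_{J_n}$ given the whole past, so
\[
\E[b_n\cdot\bar a_n]=\E[p_n\cdot\bar a_n]=\E[p_n\cdot e_{J_n}].
\]
Substitute this in \eqref{eq:regret}.
\end{proof}

\subsection{Dynamic programming principle}
This subsection is not used in Sections 3 and 4. The value of the game started in round $n$ from the law $m$ is $v_T(n,m):=\inf_\beta\sup_\alpha\gamma_{T-n}(m,\alpha,\beta)$. For a signal $y\in\{\pm1,\dots,\pm K\}$, put
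\[
\hat a(y):=\sum_{j\sim y}a(j),\qquad l(m,a,y):=\sum_{j\sim y}\frac{a(j)}{\hat a(y)}\,m_{\sharp(e_j-\1_{y>0}e)} .
\]
By the proof above, $l(m,a,y)$ is the belief after one round. Terms with $\hat a(y)=0$ are omitted below.

\begin{thm}\label{thm:dpp}
For $n\le T$ we have
\begin{equation}\label{eq:value}
v_T(n,m)=\min_p\max_{j_n,\dots,j_{T-1}}\bigg\{\int f\Big(x+\sum_{k=n}^{T-1}e_{j_k}\Big)m(dx)-\sum_{k=n}^{T-1}p_k\cdot e_{j_k}\bigg\},
\end{equation}
where each $p_k\in\Pc([K])$ is a function of $(j_n,\dots,j_{k-1})$. Moreover, for $n<T$,
\begin{equation}\label{eq:dpp}
v_T(n,m)=\min_{b\in\Pc([K])}\ \max_{a\in\Pc(\{0,1\}^K)}\ \sum_y b(|y|)\,\hat a(y)\,v_T\big(n+1,l(m,a,y)\big).
\end{equation}
\end{thm}

\begin{proof}
The rules $p$ form a compact convex set of finite dimension. The initial state is independent of the sets $J_k$, so Lemma \ref{lem:proj} gives ``$\le$'' in \eqref{eq:value}. Conversely, fix $\beta$ and let the adversary play $\delta_{j_n},\dots,\delta_{j_{T-1}}$. The law $p_k$ of $I_k$ then depends only on $j_n,\dots,j_{k-1}$, and by \eqref{eq:regret} the regret is the expression in braces. This gives ``$\ge$''.

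Let $w:=v_T(n+1,\cdot)$. The continuations of $p$ after different sets $j_n$ can be chosen separately, so \eqref{eq:value} yields
\begin{equation}\label{eq:pure}
v_T(n,m)=\min_b\max_j\big(w(m_{\sharp e_j})-b\cdot e_j\big).
\end{equation}
The expression in braces is affine in $(m,p)$, so $w$ is convex. Also $w(m_{\sharp -e})=w(m)-1$. Therefore
\[
\sum_y b(|y|)\,\hat a(y)\,w\big(l(m,a,y)\big)\le\sum_j a(j)\big(w(m_{\sharp e_j})-b\cdot e_j\big),
\]
with equality if $a$ is a Dirac mass. Thus \eqref{eq:dpp} and \eqref{eq:pure} have the same right hand side.
\end{proof}

\begin{rmk}
For $m=\delta_x$, the right hand side of \eqref{eq:value} is the minimax regret of prediction with expert advice. So from a known initial state, the game has the same value as the full information game, for every $T$.
\end{rmk}

\section{Upper bound from a smooth supersolution}

By a \emph{potential} we mean a continuous function $\phi$ on $[0,1]\times\R^K$, of class $C^{1,2}$ for $t<1$, such that $\phi(t,x+\lambda e)=\phi(t,x)+\lambda$ for all $\lambda\in\R$. Further derivatives that appear in a hypothesis are understood to be continuous for $t<1$. For a potential, $D_x\phi$ is invariant under translation along $e$, and
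\[
e\cdot D_x\phi=1,\qquad D^2_{xx}\phi\;e=0 .
\]
In particular $\pa^2_{j^c}\phi=\pa_j^2\phi$. The operator used in \cite{BEZ} therefore does not depend on $i\in[K]$:
\begin{equation}\label{eq:operator}
\pa_t\phi+\frac12\operatorname{Tr}\Big(D^2_{xx}\phi\sum_j a(j)\big(\1_{i\in j}e_{j^c}e_{j^c}^\top+\1_{i\notin j}e_je_j^\top\big)\Big)=\sum_j a(j)L_j\phi .
\end{equation}
The supersolutions of \cite[(4.1)]{BEZ} are the potentials for which \eqref{eq:operator} is nonpositive for all $i$ and $a$, and $\phi(1,\cdot)\ge f$. Equivalently,
\begin{equation}\label{eq:super}
L_j\phi\le0\quad\text{for all }j\subset[K],\qquad \phi(1,\cdot)\ge f .
\end{equation}
The associated strategy \cite[(4.3)]{BEZ} is
\begin{equation}\label{eq:strategy}
\beta^*_n:=D_x\phi\big(n/T,[\widetilde m_n]\big).
\end{equation}
Testing with Dirac masses shows that \eqref{eq:strategy} is a probability vector for all $T$, $n$ and $m_n$ exactly when $D_x\phi\ge0$. This condition is thus implicit in \cite{BEZ}, and we assume it in this section (see also Remark \ref{rmk:mono}). Of the three bounds in \cite[(4.4)]{BEZ} we keep only
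\begin{equation}\label{eq:mixed}
|\pa_t\pa_j\phi(t,x)|\le\frac{C}{1-t}\qquad\text{for all }j\subset[K].
\end{equation}
Stating such bounds with directional derivatives changes $C$ by a factor that depends only on $K$.

We work in the units of the game, and set
\begin{equation}\label{eq:psi}
\psi(t,x):=\sqrt T\,\phi\Big(\frac tT,\frac x{\sqrt T}\Big),\qquad R_j(n,x):=\psi(n+1,x+e_j)-\psi(n,x)-\pa_j\psi(n,x).
\end{equation}
Then \eqref{eq:super} and \eqref{eq:mixed} become $L_j\psi\le0$, $\psi(T,\cdot)\ge f$ and $|\pa_t\pa_j\psi|\le C/(T-t)$.

\begin{lemma}\label{lem:parabola}
Under \eqref{eq:super} and \eqref{eq:mixed}, we have $R_j(n,x)\le 2C/(T-n)$ for all $n<T$, $x\in\R^K$ and $j\subset[K]$.
\end{lemma}

\begin{proof}
Let
\[
g(r):=(\psi+r\,\pa_j\psi)\big(n+1-r^2,\ x+(1-r)e_j\big),\qquad 0<r\le1 .
\]
Since $0\le\pa_j\psi\le1$, we have $g(0+)=\psi(n+1,x+e_j)$, even when $n+1=T$. Hence $R_j(n,x)=g(0+)-g(1)$. Along the curve, $d/dr$ acts as $-2r\pa_t-\pa_j$. The two terms $\pm\pa_j\psi$ in $g'$ cancel, and
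\[
-g'(r)=2r\,L_j\psi+2r^2\,\pa_t\pa_j\psi\le\frac{2Cr^2}{T-n-1+r^2}\le\frac{2C}{T-n}.
\]
Integrate over $0<r<1$.
\end{proof}

We can now prove \cite[Proposition 4.1]{BEZ}, with an explicit error term.

\begin{thm}\label{thm:upper}
Let $\phi$ be a potential satisfying \eqref{eq:super} and \eqref{eq:mixed}, and let $\beta^*$ be the strategy \eqref{eq:strategy}. Then for all $T\ge1$, $m_0$ and $\alpha$,
\[
\gamma_T(m_0,\alpha,\beta^*)\le\sqrt T\,\phi(0,[\widetilde m_0])+2C(1+\log T).
\]
\end{thm}

\begin{proof}
Let $p_n:=D_x\psi(n,S_n)=D_x\psi(n,X_n)$, so that $\beta_n^*=\E[p_n\,|\,h_n]$. Since $f\le\psi(T,\cdot)$, along every path we have
\[
f(S_T)-\sum_{n<T}p_n\cdot e_{J_n}\le\psi(0,X_0)+\sum_{n<T}R_{J_n}(n,S_n)\le\psi(0,X_0)+2C\sum_{k=1}^T\frac1k,
\]
by Lemma \ref{lem:parabola}. Take expectations and apply Lemma \ref{lem:proj}.
\end{proof}

\begin{rmk}\label{rmk:mono}
Instead of $D_x\phi\ge0$, it is enough that \eqref{eq:strategy} be a well defined strategy for the given $T$ and $m_0$. Indeed, the identity in Lemma \ref{lem:proj} only requires that $p_n$ be integrable and that $\E[p_n\,|\,h_n]\in\Pc([K])$. In Lemma \ref{lem:parabola}, integrating \eqref{eq:mixed} in time gives $r\,\pa_j\psi=O(r\log(1/r))$ as $r\to0$, so $g(0+)$ is unchanged.
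\end{rmk}

\begin{example}\label{ex:heat}
Let $N$ be a standard Gaussian vector in $\R^K$, let $\kappa>0$, and put
\[
\phi(t,x):=\E f\big(x+\sqrt{\kappa(1-t)}\,N\big).
\]
This potential is convex in $x$ and satisfies $\pa_t\phi=-\frac\kappa2\Delta\phi$. We have $\pa_j\phi=\P(A)$, where $A$ is the event that the largest coordinate of $x+\sqrt{\kappa(1-t)}N$ has its index in $j$. So $D_x\phi\ge0$, and the off-diagonal entries of $D^2_{xx}\phi$ are nonpositive. It follows that $2\pa_j^2\phi=\pa_j^2\phi+\pa_{j^c}^2\phi\le\Delta\phi$, which gives \eqref{eq:super} for $\kappa\ge1/2$. Differentiating the Gaussian density in $t$, we get
\[
|\pa_t\pa_j\phi|=\frac{|\operatorname{Cov}(\1_A,|N|^2)|}{2(1-t)}\le\frac{\sqrt{2K}}{4(1-t)} .
\]
With the standard bound $\E f(N)\le\sqrt{2\log K}$, Theorem \ref{thm:upper} yields, for $\kappa\ge1/2$,
\[
\gamma_T(\delta_0,\alpha,\beta^*)\le\sqrt{2\kappa T\log K}+\sqrt{K/2}\,(1+\log T).
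\]
The choice $\kappa=1$ is \cite[Example 4.1]{BEZ}. The choice $\kappa=1/2$ is the heat potential of \cite{KKW} in the present normalization.
\end{example}

\section{Lower bound from a smooth subsolution}

A law $a\in\Pc(\{0,1\}^K)$ is \emph{balanced} if $\bar a$ is a multiple of $e$. Fix balanced laws $(a^*_t)_{0\le t<1}$, with no regularity in $t$, and let the adversary play $\alpha_n^*:=a^*_{n/T}$. By \eqref{eq:operator}, the subsolutions of \cite[Lemma 5.1]{BEZ} are the potentials such that
\begin{equation}\label{eq:sub}
\sum_j a^*_t(j)\,L_j\phi(t,x)\ge0,\qquad\phi(1,\cdot)\le f .
\end{equation}
Here $\phi$ need not be monotone. As in \cite{BEZ}, we assume that
\begin{equation}\label{eq:three}
|\pa_t^2\phi|\le\frac{C}{(1-t)^{3/2}},\qquad|\pa_j^3\phi|+|\pa_t\pa_j\phi|\le\frac{C}{1-t}\qquad\text{for all }j\subset[K].
\end{equation}
Define $\psi$ and $R_j$ by \eqref{eq:psi}. Then $\psi$ satisfies \eqref{eq:three} with $T-t$ in place of $1-t$.

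\begin{lemma}\label{lem:taylor}
Under \eqref{eq:three}, we have $|R_j(n,x)-L_j\psi(n,x)|\le4C/(T-n)$ for all $n<T$, $x\in\R^K$ and $j\subset[K]$.
\end{lemma}

\begin{proof}
Let $k:=T-n$. Moving first in space and then in time, we find $\theta\in[0,1]$ such that
\[
R_j(n,x)=\frac12\pa_j^2\psi(n,x+\theta e_j)+\pa_t\psi(n,x+e_j)+\int_0^1(1-s)\,\pa_t^2\psi(n+s,x+e_j)\,ds .
\]
Since $k-s\ge k(1-s)$, the integrand is at most $Ck^{-3/2}(1-s)^{-1/2}$ in absolute value. This justifies the formula for $k=1$, by dominated convergence, and bounds the integral by $2C/k$. The sum of the first two terms is within $2C/k$ of $L_j\psi(n,x)$, by the mean value theorem.
\end{proof}

The following theorem contains \cite[Proposition 5.1]{BEZ}.

\begin{thm}\label{thm:lower}
Let $\phi$ be a potential satisfying \eqref{eq:sub} and \eqref{eq:three}. Then for all $T\ge1$, $m_0$ and $\beta$,
\[
\gamma_T(m_0,\alpha^*,\beta)\ge\sqrt T\,\phi(0,[\widetilde m_0])-4C(1+\log T).
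\]
\end{thm}

\begin{proof}
Under $\alpha^*$, the variables $X_0,J_0,\dots,J_{T-1}$ are independent, and $\bar a_n=c_ne$ for some constants $c_n$. By \eqref{eq:regret}, the regret equals $\E f(S_T)-\sum_nc_n$ for every $\beta$. Let $\E_x$ denote expectation given $X_0=x$, which is a finite sum. As $J_n$ is independent of $S_n$, the identity $e\cdot D_x\psi=1$ and \eqref{eq:sub} give
\[
\E_x\,\pa_{J_n}\psi(n,S_n)=c_n,\qquad\E_x\,L_{J_n}\psi(n,S_n)\ge0 .
\]
Using $f\ge\psi(T,\cdot)$ and then Lemma \ref{lem:taylor}, we obtain
\[
\E_xf(S_T)-\sum_{n<T}c_n\ge\psi(0,x)+\sum_{n<T}\E_xR_{J_n}(n,S_n)\ge\psi(0,x)-4C\sum_{k=1}^T\frac1k .
\]
Integrate against $m_0$.
\end{proof}

\begin{example}
Let every $a_t^*$ be uniform on $\{0,1\}^K$, so that $\sum_ja^*_t(j)\pa_j^2\phi=\frac14\Delta\phi$ for any potential. The potential of Example \ref{ex:heat} with $\kappa=1/4$ satisfies \eqref{eq:sub} with equality. Its gradient is a Gaussian average of a bounded function, so its spatial derivatives of order $q\ge1$ are $O((1-t)^{(1-q)/2})$, uniformly in $x$. Together with $\pa_t\phi=-\frac18\Delta\phi$, this gives \eqref{eq:three} with a constant $C=C(K)$. Hence for every $\beta$,
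\[
\gamma_T(\delta_0,\alpha^*,\beta)\ge\tfrac12\sqrt T\;\E f(N)-4C(1+\log T),
\]
which recovers the bound $\sqrt T\phi(0,0)$ of \cite[Example 5.1]{BEZ}.
\end{example}

\end{document}
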